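# Data-Dependent Complex DNA Synthesis Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complex DNA synthesizer offers $w$ out of $q$ nucleotides in each cycle. We ask how much is gained when its synthesis sequence is chosen after the $k$ strands are known. For fixed $1\le w<q$, long strands, and large $k$, the answer depends on $r=q \bmod w$. The information rate of the whole pool increases by $\log_2\binom{w}{r}$ bits per cycle, up to an error exponentially small in $k$. For strands of equal length, let $\mu$ be the mean number of cycles per nucleotide under the periodic sequence. We determine, by a variational formula, the limit as $k\to\infty$ of the least redundancy needed to finish within $\mu-a/\sqrt k$ cycles per nucleotide. We also show that uniformly random strands need $\mu-(\kappa+o(1))/\sqrt k$ cycles per nucleotide, where $\kappa>0$ if and only if $w\nmid q$. For DNA with $w=3$, the rate gain tends to $\log_2 3$, and $0.712<\kappa<0.718$.

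## I. Introduction

A DNA storage system writes many strands in parallel, and the time this takes is governed by the number of synthesis cycles. Moav, Gabrys, and Yaakobi [1] introduced *complex synthesis*, where every cycle offers a set of $w$ nucleotides and each strand may take one of them. They studied two problems. For a synthesis sequence fixed in advance, they showed that a periodic sequence is optimal and computed its rate $f(q,w)$. For strands given in advance, they showed how to compute a shortest common complex supersequence (SCCS).

This paper compares the two settings: *how much better is an SCCS than the periodic sequence?* A fixed sequence lets a pool of $k$ strands store $kf(q,w)$ bits per cycle. Counting synthesis sequences shows that a data-dependent choice adds at most $\log_2\binom qw$ bits.

The true gain is decided by divisibility. If $w\mid q$, the sequences that are as efficient as the periodic one at every position are just its relabelings. If $w\nmid q$, such a sequence can be continued in $\binom wr$ ways in every cycle, where $r=q\bmod w$. We prove three results, in each of which the strand length tends to infinity before $k$ does.

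1. The rate of the pool is $kf(q,w)+\log_2\binom wr+O(e^{-ck})$. The same gain holds for strands of a prescribed length, provided that this length is too large for the periodic sequence to synthesize uncoded data (Theorem 2).
2. The transition from uncoded to coded data takes place in a window of width $k^{-1/2}$. We find the limiting optimal redundancy throughout this window (Theorem 3). It has a closed form outside a bounded interval.
3. We find the SCCS length per nucleotide of $k$ uniformly random strands up to $o(k^{-1/2})$ (Theorem 4). Any fixed fraction below one of the $k^{-1/2}$ term is attained in time linear in the strand length and polynomial in $k$. The exact dynamic program of [1] is exponential in $k$.

Table I lists the values for the DNA alphabet.

**Table I.** Results for $q=4$ as $k\to\infty$. The redundancy $\Lambda(a)$ is that of the whole pool, in nats per position, at $\mu-a/\sqrt k$ cycles per nucleotide.

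| $w$ | $f(4,w)$ | Rate gain | $\mu$ | $\kappa$ | $\Lambda(a)$ |
|---|---|---|---|---|---|
| 1 | 0.947 | 0 | $5/2$ | 0 | $2a^2/5$ |
| 2 | 1.450 | 0 | $3/2$ | 0 | $2a^2$ |
| 3 | 1.724 | $\log_23$ | $5/4$ | in $(0.712,0.718)$ | $0$ for $a\le0.712$; $\frac83a^2-\frac54\ln3$ for $a\ge0.723$ |

Section II gives the definitions, the problems, and earlier work. Section III describes the most efficient synthesis sequences. Section IV treats the information rate, and Section V treats redundancy and random strands.

## II. Definitions and Problem Statement

### A. Definitions and Preliminaries

Fix $1\le w<q$ and write $q=mw+r$ with $0\le r<w$. Let $\Psi_{q,w}$ be the family of $w$-subsets of an alphabet $\Sigma_q$ of size $q$. Put

$$Q=\binom qw,\qquad \beta=\binom wr,\qquad P(z)=w\sum_{j=1}^m z^j+rz^{m+1}.$$

Let $\xi$ be a random variable with $\mathbb Ez^\xi=P(z)/q$. Denote its mean by $\mu>1$ and its variance by $\sigma^2>0$.

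**Definition 1 ([1]).** A *complex sequence* is a sequence $\mathbf s=(\psi_1,\psi_2,\ldots)$ over $\Psi_{q,w}$. A strand $\mathbf x\in\Sigma_q^n$ is a *sub-instance* of $\mathbf s$ if $x_i\in\psi_{t_i}$ for some $t_1<\dots<t_n$. An *SCCS* of several strands is a shortest complex sequence having all of them as sub-instances.

We write $N^n(\mathbf s,T)$ for the number of length-$n$ sub-instances of $\mathbf s_{1:T}$, and $S$ for the left shift. A finite complex sequence is regarded as infinite by repeating its last symbol.

**Definition 2.** The *wait* for a letter $y$ at position $t\ge0$ is

$$d_t(y)=\min\big(\{i\ge1:y\in\psi_{t+i}\}\cup\{m+2\}\big).$$

The *path* of $\mathbf x$ from $u$ is given by $t_0=u$ and $t_i=t_{i-1}+\xi_i$, where $\xi_i=d_{t_{i-1}}(x_i)$. Unless stated otherwise, $u=0$.

The map $t\mapsto t+d_t(y)$ is nondecreasing. Hence every length-$n$ sub-instance of $\mathbf s_{1:T}$ satisfies $t_n\le T$.

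Besides standard entropy and concentration inequalities, we use two classical facts.

* *The renewal theorem* [12]. The probability that the partial sums of independent copies of $\xi$ visit $t$ tends to $1/\mu$ as $t\to\infty$.
* *Slepian's inequality* [11]. Let $G,G^*$ be centered Gaussian vectors with $\mathbb EG_i^2=\mathbb E(G_i^*)^2$ and $\mathbb EG_iG_j\le\mathbb EG_i^*G_j^*$ for all $i,j$. Then $\Pr(\max G_i\ge y)\ge\Pr(\max G_i^*\ge y)$ for every $y$.

The letters $c,C$ denote positive constants that may change between occurrences.

### B. Problem Statement

Let $M_k^n(T)$ be the number of ordered $k$-tuples of length-$n$ strands whose SCCS has length at most $T$. Let $M_k(T)$ be the corresponding number for strands of arbitrary lengths.

**Problem 1.** Determine the pool rates

$$F_k=\limsup_{T\to\infty}\frac{\log_2M_k(T)}T,\qquad F_k(\alpha)=\limsup_{T\to\infty}\frac{\log_2M_k^{\lfloor\alpha T\rfloor}(T)}T.$$

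**Problem 2.** For independent uniform $\mathbf x_1,\ldots,\mathbf x_k\in\Sigma_q^n$ and $a>0$, determine

$$\Lambda_k(a)=-\lim_{n\to\infty}\frac1n\ln\Pr\Big(|\mathrm{SCCS}|\le\big(\mu-\tfrac a{\sqrt k}\big)n\Big),\qquad \gamma_k=\lim_{n\to\infty}\frac{\mathbb E|\mathrm{SCCS}|}n.$$

Both limits exist by concatenation and Fekete's lemma. The quantity $\Lambda_k(a)$ is the least redundancy, in nats per position, of a code in $(\Sigma_q^n)^k$ whose codewords all meet the stated deadline.

### C. Previous Work

The rate of a fixed synthesis sequence was found in [2] for $w=1$ and in [1] in general. Write $f(q,w)$ for the best such rate per strand, and $f(q,w,\alpha)$ for the best rate with strands of length $\lfloor\alpha T\rfloor$.

**Theorem 1 ([1]).** We have $f(q,w)=-\log_2z$, where $z\in(0,1)$ solves $P(z)=1$. For $1/\mu<\alpha<1$, we have $f(q,w,\alpha)=\alpha\log_2P(z)-\log_2z$, where $z\in(0,1)$ solves $zP'(z)/P(z)=1/\alpha$. For $\alpha<1/\mu$, we have $f(q,w,\alpha)=\alpha\log_2q$.

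In the last range $F_k(\alpha)=k\alpha\log_2q$, so nothing can be gained.

The closest work on Problem 1 is by Wang and Chin [3], who posed the counting problem for $w=1$. For fixed $q$ and large $k$, their bounds leave $F_k-kf(q,1)$ between $0$ and $\log_2q$. Theorem 2 shows that this difference is exponentially small. We borrow their idea of recovering the synthesis sequence from the strands by a greedy algorithm.

Supersequences of random strands for $w=1$ were studied in [4]–[6]. For the related longest common subsequence problem, Li, Ren, and Wen [7] proved that the normalized length for $k$ random binary strings is $\frac12+\Theta(k^{-1/2})$. We know of no earlier work on Problem 2 for $1<w<q$.

The formula in Theorem 3 has the form familiar from Derrida's generalized random energy model [8]. Its proof uses Gallager's form of the union bound [9] and a multiplicative variant of the Lindeberg argument in [10].

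## III. Tight Sequences

**Definition 3.** A position $t\ge0$ is *tight* if $\psi_{t+1},\ldots,\psi_{t+m}$ are pairwise disjoint and $\psi_{t+1},\ldots,\psi_{t+m+1}$ cover $\Sigma_q$. Otherwise it is a *defect*. A sequence is *tight* if it has no defects.

**Example 1.** Let $q=4$. For $w=2$, a tight sequence alternates between a pair of letters and its complement. For $w=3$, a sequence is tight exactly when the omitted letter changes in every cycle.

At any position $t$, rank the letters by $d_t$, breaking ties by a fixed order. Define the *nominal wait* $\hat d_t(y)=\lceil\mathrm{rank}(y)/w\rceil$. Then $\hat d_t\le d_t$, with equality for all letters exactly when $t$ is tight. Along the path of a uniform strand, the nominal waits $\hat\xi_i$ are independent copies of $\xi$, whatever $\mathbf s$ is.

If $\mathbf s$ is tight, then $\xi_i=\hat\xi_i$ and the path is an embedding of the strand. Thus all tight sequences, including the periodic one of [1], have the same values $N^n(\mathbf s,T)$.

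A *state* is an ordered list of $m$ disjoint complex symbols. Its *missing set* consists of the other $r$ letters. The state of a tight sequence at $t$ is $(\psi_{t+1},\ldots,\psi_{t+m})$, and it determines $d_t$.

**Lemma 1.** Tight sequences are the infinite walks in a directed graph on the states in which all in-degrees and out-degrees equal $\beta$. If $r>0$, there is an integer $K$ such that any two states are joined by a walk of length exactly $K$.

*Proof:* The symbol $\psi_{t+m+1}$ consists of the missing set and any $w-r$ letters of $\psi_{t+1}$. This gives out-degree $\beta$. Permutations of $\Sigma_q$ act transitively on the states and preserve the graph, so the in-degrees also equal $\beta$.

The graph is therefore a disjoint union of strongly connected components. Split each component into its cyclic classes. Passing to a successor permutes these classes and commutes with relabeling. Hence the classes of all states on one infinite walk have the same stabilizer $\Gamma$.

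Let $r>0$, and consider a state on this walk with last symbol $\psi$ and missing set $U$. Take $y\in U$ and $y'\in\psi$. Since $r<w$, the state has a predecessor whose missing set avoids $y'$. The first symbol of this predecessor contains both $y$ and $y'$, so the transposition $(y\,y')$ fixes the predecessor and belongs to $\Gamma$. Thus $\Gamma$ contains all permutations of $\psi\cup U$.

Along the walk, consecutive sets $\psi\cup U$ intersect, and together they cover $\Sigma_q$. So $\Gamma$ is the full symmetric group. By transitivity there is only one class, which means that the graph is strongly connected and aperiodic. ∎

Let $\nu_*$ be the law of the simple random walk on this graph from a uniform state. It is shift-invariant and has entropy rate $\ln\beta$.

The next lemma shows that defects add little entropy and remove many sub-instances. Let $\Delta(\mathbf s)$ be the number of defects in $[0,T)$.

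**Lemma 2.** For every $y>0$,

$$\sum_{\mathbf s\in\Psi_{q,w}^T}y^{\Delta(\mathbf s)}\le Q^m\beta^T(1+Q^2y)^T.\tag{1}$$

For every $\theta_0>0$ there are $c,C$ such that, for $0<\theta\le\theta_0$ and $z=e^{-\theta}$,

$$N^n(\mathbf s,T)\le C\,P(z)^nz^{-T}e^{-c\theta\Delta(\mathbf s)}.\tag{2}$$

*Proof:* Given the earlier symbols, $\psi_{t+m+1}$ has at most $\beta$ possible values unless $t$ or $t+1$ is a defect. So at most $Q^{m+2\Delta}\beta^T$ sequences have a given defect set of size $\Delta$. Summing over defect sets gives (1).

For (2), define the *$z$-source*, which generates a strand by reading $y$ at position $t$ with probability $z^{\hat d_t(y)}/P(z)$. Every letter has probability at least $p_0=e^{-(m+1)\theta_0}/q$.

A path at a position at most $t$ must visit $[t-m-1,t]$, and it can then reach $t$ by unit steps. Therefore it visits $t$ and reads a prescribed letter there with conditional probability at least $p=p_0^{m+2}$.

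Let $X$ be the sum of $\xi_i-\hat\xi_i$ over the steps starting before $T$. Choose at least $\Delta/(m+2)$ defects at mutual distances at least $m+2$. Successively, each adds at least one to $X$ with conditional probability at least $p$. Hence

$$\mathbb Ez^X\le(1-p(1-z))^{\Delta/(m+2)}\le e^{-c\theta\Delta}.$$

A length-$n$ prefix with $t_n\le T$ has probability $z^{t_n-X_n}/P(z)^n$, where $X_n=\sum_{i\le n}(\xi_i-\hat\xi_i)$. Every continuation of it satisfies $X\le X_n+T-t_n+m+1$. So the number of such prefixes is at most $P(z)^nz^{-T-m-1}\,\mathbb Ez^X$. ∎

## IV. Information Rate

We now address Problem 1.

**Theorem 2.** There are $c,C>0$, depending on $q,w$, such that for all $k$,

$$\big|F_k-kf(q,w)-\log_2\beta\big|\le Ce^{-ck}.$$

For every $\alpha_0<1$ there are $c,C>0$ such that, for all $k$ and $1/\mu<\alpha\le\alpha_0$,

$$\big|F_k(\alpha)-kf(q,w,\alpha)-\log_2\beta\big|\le Ce^{-ck(\alpha-1/\mu)^2}.$$

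*Proof:* In either case, let $f$ and $z=e^{-\theta}$ be the rate and root from Theorem 1. In the second case, $\theta$ is bounded in terms of $\alpha_0$. Moreover, $\theta\ge c(\alpha-1/\mu)$, because $zP'(z)/P(z)$ has a bounded derivative in $\theta$. It suffices to obtain an error of $Ce^{-ck\theta^2}$.

*Upper bound.* By (1) and (2),

$$M_k^n(T)\le\sum_{\mathbf s}N^n(\mathbf s,T)^k\le\big(CP(z)^nz^{-T}\big)^kQ^m\beta^T\big(1+Q^2e^{-c\theta k}\big)^T.$$

This proves the bound for $F_k(\alpha)$. For $F_k$, first sum (2) over $n\le T$, using $P(z)=1$.

*Lower bound.* Let $T'=T-\lceil T^{2/3}\rceil$ and draw $\mathbf s$ from $\nu_*$. Run $k$ independent $z$-sources in $\mathbf s$, stopping each when its position is at least $T'$. Call the resulting tuple $\mathbf X$. By Wald's identity, $H(\mathbf X\mid\mathbf s)=kfT'+O(k)$, with entropy in bits. Hence

$$H(\mathbf X)\ge(kf+\log_2\beta)T'-\sum_{t<T'}H(\psi_{t+1}\mid\mathbf s_{1:t},\mathbf X)-O(k).\tag{3}$$

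From $\mathbf s_{1:t}$ and $\mathbf X$, one can tell which paths visit $t$ and which letters they read there. Estimate $\psi_{t+1}$ by the $w$ most frequent of these letters.

Given $\mathbf s$, a strand visits $t$ and reads $y$ with probability $p_tz^{d_t(y)}/P(z)$, where $p_t\ge p$. This probability is larger by at least $c\theta$ for letters in $\psi_{t+1}$ than for any other letter. By Hoeffding's inequality, the estimate fails with probability at most $Ce^{-ck\theta^2}$. By Fano's inequality, each summand in (3) satisfies a bound of the same form.

For large $T$, all strands finish by $T'+m\le T$. Thus $H(\mathbf X)\le\log_2M_k(T)$, which proves the first claim.

For the second claim, with probability $1-o(1)$ all strand lengths are within $T^{0.6}$ of $\alpha T'$. Since $0<\alpha<1$, each strand can then be extended by unit steps to length $\lfloor\alpha T\rfloor$ and still finish by $T$. The extended tuple and the $k$ original lengths determine $\mathbf X$. Therefore $H(\mathbf X)\le\log_2M_k^{\lfloor\alpha T\rfloor}(T)+o(T)$. ∎

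## V. Redundancy and Random Strands

Theorem 2 does not determine the gain when $\alpha-1/\mu$ is of order $k^{-1/2}$. This is the range of Problem 2.

### A. The Variational Formula

Part of the fluctuation of a strand's synthesis time survives averaging over synthesis sequences. For instance, repeated letters are slow on average. We first separate this part from the part that a choice of sequence can exploit.

Let $\mathcal M$ be the compact set of shift-invariant probability measures on tight sequences. For $\nu\in\mathcal M$, let $h(\nu)\le\ln\beta$ be its entropy rate in nats. With $\mathbf s\sim\nu$ and an independent uniform strand $\mathbf x$, put

$$\varphi_i(\mathbf x_{1:i})=\mathbb E[\xi_i\mid\mathbf x],\qquad v_i=\mathbb E(\xi_i-\varphi_i)^2.$$

The average of $\varphi_i$ over its last argument is $\mu$, and $\operatorname{Var}\varphi_i=\sigma^2-v_i$.

The position $t_{i-J}$ is independent of $\mathbf s$, so $S^{t_{i-J}}\mathbf s$ has law $\nu$. By orthogonal projection,

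$$\mathbb E\big(\varphi_i(\mathbf x_{1:i})-\varphi_J(\mathbf x_{i-J+1:i})\big)^2=v_J-v_i\qquad(i\ge J).\tag{4}$$

Thus $v_i$ decreases to a limit $v(\nu)\in[0,\sigma^2]$.

**Definition 4.** With $h=h(\nu)$ and $v=v(\nu)$, let

$$\lambda(a,\nu)=\sup_{0<\rho\le1}\left\{\frac{a^2}{2(\sigma^2-v+v/\rho)}-\rho\mu h\right\},$$

$$\Lambda(a)=\inf_{\nu\in\mathcal M}\lambda(a,\nu),\qquad \kappa=\sup_{\nu\in\mathcal M}\sqrt{2\mu\,h(\nu)v(\nu)}.$$

The expression in braces has $a$-derivative in $[0,a/\sigma^2]$, so $\Lambda$ is continuous. Put $a_1=\sqrt{2\mu hv}$ and $a_2=\sigma^2\sqrt{2\mu h/v}$, with $a_2=\infty$ if $v=0$. Optimizing over $\rho$ gives

$$\lambda(a,\nu)=\begin{cases}0,&a\le a_1,\\[2pt] \dfrac{(a-a_1)^2}{2(\sigma^2-v)},&a_1<a<a_2,\\[8pt] \dfrac{a^2}{2\sigma^2}-\mu h,&a\ge a_2.\end{cases}\tag{5}$$

**Theorem 3.** For every $a>0$, $\lim_{k\to\infty}\Lambda_k(a)=\Lambda(a)$.

**Theorem 4.** As $k\to\infty$,

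$$\gamma_k=\mu-\frac{\kappa+o(1)}{\sqrt k}.$$

Fix $0<a<\kappa$ and let $k$ be sufficiently large. There is a randomized algorithm that, given $k$ independent uniform strands of length $n$, finds a common complex supersequence of length at most $(\mu-a/\sqrt k)n$ with probability tending to one as $n\to\infty$. Its running time is $nk^{O(1)}$, with an exponent depending on $q,w,a$.

For comparison, Cramér's theorem shows that the periodic sequence alone requires redundancy $a^2/(2\sigma^2)+o(1)$. Before proving the theorems, we evaluate the formula.

**Lemma 3.** We have $\Lambda(a)=0$ if and only if $a\le\kappa$. If $w\mid q$, then $\kappa=0$ and $\Lambda(a)=a^2/(2\sigma^2)$. If $w\nmid q$, then $v_*:=v(\nu_*)\ge\frac{mr(w-r)}{qw}>0$, and

$$2\mu v_*\ln\beta\le\kappa^2\le2\mu\sigma^2\ln\beta,$$

$$\Lambda(a)=\frac{a^2}{2\sigma^2}-\mu\ln\beta\qquad\text{for }a\ge\sigma^2\sqrt{2\mu\ln\beta/v_*}.$$

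*Proof:* Formula (5) gives $\lambda(a,\nu)\ge(a-a_1)^2/(2\sigma^2)$ for $a\ge a_1$. Together with continuity, this proves the first claim. If $w\mid q$, then $h=0$ for all $\nu$, which proves the second.

Let $w\nmid q$, $\mathbf s\sim\nu_*$, and $i>m$. Condition on $\mathbf x$ and on the symbols up to $t=t_{i-1}$. With probability $mw/q$, the letter $x_i$ lies in some $\psi_{t'}$ with $t-m<t'\le t$. Its next occurrence is then at $t'+m+1$ with conditional probability $r/w$, and at $t'+m$ otherwise. Hence $v_i\ge\frac{mw}q\cdot\frac rw\big(1-\frac rw\big)$.

The bounds on $\kappa$ follow from its definition. Finally, $\rho=1$ gives $\Lambda(a)\ge a^2/(2\sigma^2)-\mu\ln\beta$, and by (5) the measure $\nu_*$ attains this value in the stated range. ∎

**Example 2.** Let $(q,w)=(4,3)$, so that $\mu=5/4$, $\sigma^2=3/16$, and $\beta=3$. Under $\nu_*$, the omitted letter performs a simple random walk on the complete graph with four vertices.

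Given the letters read so far, write the law of the next omitted letter as $\mathbf u+\mathbf b$, where $\mathbf u$ is uniform. Reading $y$ takes two cycles with probability $\frac14+b_y$, and one cycle otherwise. The new deviation is

$$\mathbf b'=-\tfrac13\mathbf b+\tfrac49\big(\tfrac14+b_y\big)(\mathbf e_y-\mathbf u).$$

Averaging over $y$ gives $\mathbb E\|\mathbf b'\|^2=\frac2{27}\|\mathbf b\|^2+\frac1{108}$, whose fixed point is $1/100$. Hence $\operatorname{Var}\varphi_i\to1/400$ and $v_*=37/200$. Lemma 3 now gives

$$\tfrac{37}{80}\ln3\le\kappa^2\le\tfrac{15}{32}\ln3$$

and the last entry of Table I.

### B. The Lower Bound on the Redundancy

In this subsection $T=\lfloor\mu n\rfloor$, and $\mathbf s$ need not be tight.

**Lemma 4.** Fix $\nu$, $J$, and reals $\chi,\chi'$. For a uniform strand and $i\ge J$, put

$$\eta_i=\chi(\hat\xi_i-\mu)+\chi'\big(\varphi_J(\mathbf x_{i-J+1:i})-\mu\big).$$

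Let $g(\mathbf s)=\mathbb E_{\mathbf x}\eta_J^2$ and $\bar g=\frac1T\sum_{t<T}g(S^t\mathbf s)$. For every $\varepsilon>0$ there are $\delta,\theta_0,C>0$ such that, if $\Delta(\mathbf s)\le\delta T$ and $0<\theta\le\theta_0$, then

$$\mathbb E\Big[\mathbf 1\{t_n\le T\}\,e^{\theta\sum_{i=J}^n\eta_i}\Big]\le Ce^{\theta^2n(\bar g+\varepsilon)/2}.$$

If $\chi=0$, the indicator may be omitted.

*Proof:* We first show that

$$\Pr\Big(t_n\le T,\ \sum_i\eta_i^2>(\bar g+\varepsilon/2)n\Big)\le Ce^{-cn}.\tag{6}$$

The conditional mean of $\eta_i^2$ given $\mathbf x_{1:i-J}$ is $g(S^{t_{i-J}}\mathbf s)$. Apply Azuma's inequality to each residue class of $i$ modulo $J$. Outside an exponentially unlikely event, $\sum\eta_i^2$ exceeds the sum of these means by at most $\varepsilon n/4$. If $\chi=0$, then $g$ is constant, and this already proves (6) without the condition $t_n\le T$.

If $t_n\le T$, the sum of the means is at most the sum of $g(S^t\mathbf s)$ over the visited positions $t<T$. Divide $[0,T)$ into intervals of a large constant length. By the renewal theorem, the contribution of a defect-free interval $I$, conditioned on the path until it enters $I$, has mean at most

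$$\frac1\mu\sum_{t\in I}g(S^t\mathbf s)+\frac{\varepsilon|I|}{16\mu}.$$

For small $\delta$, the other intervals contribute at most $\varepsilon n/16+O(1)$ in total. Azuma's inequality over the intervals gives (6).

The $\eta_i$ are bounded martingale differences. For any $\varepsilon'>0$, we have $e^{y-(1+\varepsilon')y^2/2}\le1+y$ when $|y|$ is small. Hence, for small $\theta$,

$$\mathbb E\exp\Big(\theta\sum\eta_i-\tfrac{1+\varepsilon'}2\theta^2\sum\eta_i^2\Big)\le1.$$

With $\varepsilon'$ small, this gives the required bound outside the event in (6). That event contributes at most $Ce^{-cn+C\theta n}\le C$. ∎

*Proof that $\liminf\Lambda_k(a)\ge\Lambda(a)$:* For $\mathbf s\in\Psi_{q,w}^T$, let $E_{\mathbf s}$ be the event that $\mathbf s$ synthesizes all strands by time $(\mu-a/\sqrt k)n$. We bound the probability of the union of these events.

Fix $\varepsilon>0$. For each $\nu\in\mathcal M$, choose $\rho$ and $J$ such that $\zeta=\sigma^2-v_J+v_J/\rho$ satisfies

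$$\frac{a^2}{2\zeta}-\rho\mu h(\nu)\ge\Lambda(a)-\varepsilon.$$

Let $g$ be the function of Lemma 4 for $\eta_i=(\mu-\varphi_J)+(\varphi_J-\hat\xi_i)/\rho$. By orthogonality, $\int g\,d\nu=\sigma^2-v_J+v_J/\rho^2$. Also choose $L$ such that the $L$-symbol marginal of $\nu$ has entropy below $L(h(\nu)+\varepsilon)$.

Let $O_\nu$ be the open set of probability measures on complex sequences that satisfy this entropy bound and give $g$ a mean below $\int g\,d\nu+\varepsilon$. Finitely many of these sets cover $\mathcal M$.

If $\delta$ is small and $T$ is large, every $\mathbf s$ with $\Delta(\mathbf s)\le\delta T$ has the empirical measure of its first $T$ shifts in one of these finitely many sets. Indeed, as $\delta\to0$ and $T\to\infty$, every limit of such measures belongs to $\mathcal M$. Take $\delta$ small enough for all the corresponding applications of Lemma 4 as well.

*Sequences with many defects.* Hoeffding's lemma gives $P(e^{-\theta})/q\le e^{-\theta\mu+\theta^2m^2/8}$. Use (2) with a small constant $\theta$. The sequences with $\Delta(\mathbf s)>\delta T$ then contribute at most $Q^TC^ke^{-ckn}$ to the union. This is negligible for large $k$.

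*Sequences in one set $O_\nu$.* There are at most $e^{(h(\nu)+\varepsilon)T+o(T)}$ of them. To see this, use concavity of entropy to find one of the $L$ parsings into disjoint $L$-blocks with empirical entropy at most $L(h(\nu)+\varepsilon)+o(1)$, and count by types.

Summing over all strands and $J\le i\le n$, put

$$U=\sum(\mu-\varphi_J),\qquad V_{\mathbf s}=\sum(\varphi_J-\hat\xi_i).$$

The variable $U$ does not depend on $\mathbf s$. On $E_{\mathbf s}$ we have $U+V_{\mathbf s}\ge an\sqrt k-kJ\mu$. So the indicator of the union over this class is at most

$$e^{-\theta(an\sqrt k-kJ\mu)}\,\big(e^{\theta U}\big)^{1-\rho}\Big(\sum_{\mathbf s}\mathbf 1_{E_{\mathbf s}}e^{\theta(U+V_{\mathbf s}/\rho)}\Big)^\rho.$$

Take $\theta=a/(\zeta\sqrt k)$. Apply Hölder's inequality, and then apply Lemma 4 to each strand. For large $k$, the exponent of the resulting bound as $n\to\infty$ is at most

$$-\theta a\sqrt k+\tfrac12\theta^2k(\zeta+2\varepsilon)+\rho\mu(h(\nu)+\varepsilon)\le-\Lambda(a)+C\varepsilon.$$

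Here $C$ depends only on $q,w,a$, since $\zeta\ge\sigma^2$. Sum over the finite cover and let $\varepsilon\to0$. ∎

If $w\mid q$, the periodic sequence gives $\limsup\Lambda_k(a)\le a^2/(2\sigma^2)$, which completes Theorem 3 in that case. In the constructions below, we assume $w\nmid q$.

### C. A Family of Well-Separated Synthesis Sequences

Fix $\nu$ with $h,v>0$, a state $o$, and a small $\varepsilon>0$. Constants $C$ in this subsection and the next do not depend on $\varepsilon$, while constants $c$ may.

Choose $J$ with $v_J-v\le\varepsilon^2$. For the path of a uniform strand $\mathbf y$ from $t$ in a tight sequence $\mathbf s$, put

$$e_i=\xi_i-\varphi_J(\mathbf y_{i-J+1:i}),\qquad \Phi_{\mathbf s,t}=\sum_{i=J}^Re_i,$$

where $R$ is a large integer. The $e_i$ are martingale differences bounded by $m$. We view $\Phi_{\mathbf s,t}$ as a vector in the $L^2$ space of functions of $\mathbf y$.

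A *segment* is a random closed walk of length $L$ at $o$, built as follows. Draw $\tilde{\mathbf s}\sim\nu$ and keep its states at positions $K,\ldots,L-K$. Join both ends to $o$ by fixed walks of length $K$ from Lemma 1. For large $L$, a segment has entropy at least $(L-2K)h\ge(h-\varepsilon)L$.

**Lemma 5.** Fix a sufficiently large $L$, and let $\mathbf s$ be a concatenation of independent segments. For all large $R$, all $t,t'$, and every fixed tight $\mathbf s'$, with probability at least $1-e^{-cR}$,

$$\|\Phi_{\mathbf s,t}\|^2\ge(v-C\varepsilon)R,\qquad \langle\Phi_{\mathbf s,t},\Phi_{\mathbf s',t'}\rangle\le C\varepsilon R.\tag{7}$$

*Proof:* At most $(m+1)R/L+2$ segments are involved.

*The norm.* Put $g_0(\mathbf s)=\mathbb E_{\mathbf y}e_J^2$ for the path from $0$. Then $\|\Phi_{\mathbf s,t}\|^2=\sum_up_ug_0(S^u\mathbf s)$, where $p_u$ is the probability that one of $t_0,\ldots,t_{R-J}$ equals $u$. These weights do not depend on $\mathbf s$, lie in $[0,1]$, and sum to $R-J+1$.

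For all but $O(K+J)\le\varepsilon L$ positions of each segment, $g_0(S^u\mathbf s)$ has mean $v_J\ge v$. Changing one segment changes the sum by $O(L)$. McDiarmid's inequality gives the first bound.

*The bias of one segment.* Run $\mathbf y$ from $u\in\{0,\ldots,m\}$ in a random segment, and put

$$\mathrm{bias}(u,\mathbf y)=\sum_{i\ge J}\big|\mathbb E[e_i\mathbf 1\{t_{i-1}<L\}\mid\mathbf y]\big|.$$

We claim that $\mathbb E_{\mathbf y}\,\mathrm{bias}(u,\mathbf y)\le C\varepsilon L$ for large $L$.

After $K$ letters, the path follows $\tilde{\mathbf s}$ until it passes $L-K$. Continue it in $\tilde{\mathbf s}$ forever instead, and compare it with the path of $\mathbf y$ from $0$ in $\tilde{\mathbf s}$. Neither of these two paths depends on $L$. From step $K$ on, their difference is an integer-valued martingale, and by monotonicity it never changes sign. It therefore converges and is eventually constant. So the probability that their $i$th waits differ tends to zero.

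Let $L_0=\lfloor(1-\varepsilon)L/\mu\rfloor$. With probability $1-o(1)$ we have $t_{L_0}\le L-K$. Hence, in the terms $i\le L_0$, we may use the path from $0$ in $\tilde{\mathbf s}$ and drop the indicator, at an expected total error of $o(L)$. By (4), each resulting term has mean at most $\varepsilon$. The expected number of later steps starting before $L$ is at most $\varepsilon L+o(L)$. This proves the claim.

*The inner product.* By orthogonality of martingale differences, it equals $\mathbb E_{\mathbf y}\sum_{i=J}^Re_ie_i'$, where $e_i'$ refers to $(\mathbf s',t')$. Fix $\mathbf y$ and group the terms by the segment in which the step starts. Each group has absolute value at most $m^2L$.

For every segment after the first, the index $i_0$ and offset $u$ at which the path enters it are determined by the earlier segments. Given those segments, the mean of its group is at most

$$m^2J+m\,\mathrm{bias}(u,S^{i_0}\mathbf y).$$

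For fixed $\mathbf s$, the index $i_0$ is a stopping time for $\mathbf y$. Thus, after averaging over $\mathbf y$, the first group and all these conditional means total at most $C\varepsilon R$.

The remainder $X(\mathbf s,\mathbf y)$ is, for fixed $\mathbf y$, a sum of $O(R/L)$ martingale differences of size $O(L)$. Hence $\mathbb E_{\mathbf s}e^{\theta X}\le e^{C\theta^2LR}$. By Jensen's inequality, $\mathbb E_{\mathbf y}X$ satisfies the same bound. Chernoff's inequality completes the proof. ∎

Let $\tau(\mathbf s,u,\mathbf x)=t_\ell-u$ be the time taken by the path of $\mathbf x\in\Sigma_q^\ell$ from $u$. For large $\ell$, set

$$W=L\lceil\ell^{1/5}\rceil,\quad R=\Big\lfloor\frac{(1-\varepsilon)W}\mu\Big\rfloor,\quad B=\Big\lfloor\frac{(1-\varepsilon)\mu\ell}W\Big\rfloor,\quad A=\big\lfloor e^{(h-3\varepsilon)W}\big\rfloor.$$

Then $(1-3\varepsilon)\ell\le RB\le\ell$. Write $d_H$ for Hamming distance.

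**Lemma 6.** There are a set $\mathcal G$, containing a $1-o(1)$ fraction of $\{1,\ldots,A\}^B$ as $\ell\to\infty$, and tight sequences $\mathbf s(\mathbf b)$ starting at $o$, with the following property. For all $\mathbf b,\mathbf b'\in\mathcal G$ and $0\le u\le m$,

$$\mathbb E_{\mathbf x}\big(\tau(\mathbf s(\mathbf b),u,\mathbf x)-\tau(\mathbf s(\mathbf b'),u,\mathbf x)\big)^2\ge2vR\,d_H(\mathbf b,\mathbf b')-C\sqrt\varepsilon\,\ell.$$

*Proof:* A *block* consists of $W/L$ independent segments. Its *body* is its list of $W$ symbols with the first $m$ removed. Since the block starts and ends at $o$, the body determines it. Call a block *typical* if its probability is at most $e^{-(h-2\varepsilon)W}$. By Hoeffding's inequality, a random block is typical with probability at least $1-e^{-cW}$.

Draw independent blocks $\mathbf c_{j,b}$ for $j\le B$ and $b\le A$. Let $\mathbf s(\mathbf b)$ be $\mathbf c_{1,b_1}\cdots\mathbf c_{B,b_B}$, followed by a common tail of further independent segments. Put $T_\ell=\lceil2(m+1)\mu\ell\rceil$. Let $\mathcal G$ consist of those $\mathbf b$ for which $\mathbf s=\mathbf s(\mathbf b)$ satisfies the following.

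1. The norm bound in (7) holds for all $t\le T_\ell$.
2. $\langle\Phi_{\mathbf s,t},\Phi_{\mathbf s,t'}\rangle\le C\varepsilon R$ for all $t,t'\le T_\ell$ with $|t-t'|>2(m+1)R$.
3. Every block $\mathbf c_{j,b_j}$ is typical.
4. No typical $\mathbf c_{j,b}$ with $b\ne b_j$ has its body occurring contiguously in $\mathbf s_{1:T_\ell}$.

The two vectors in condition 2 depend on disjoint sets of segments, so Lemma 5 applies conditionally. Condition 4 fails with probability at most $BAT_\ell e^{-(h-2\varepsilon)W}=o(1)$. Thus each $\mathbf b$ lies in $\mathcal G$ with probability $1-o(1)$. Fix an outcome for which $\mathcal G$ has the required size.

Now run the same uniform strand from $u$ in $\mathbf s=\mathbf s(\mathbf b)$ and in $\mathbf s'=\mathbf s(\mathbf b')$. The difference $D_i=t_i-t_i'$ is a martingale with increments bounded by $m$. For $j\le B+1$, let $i_j$ be the first index with $t'_{i_j}\ge(j-1)W$. Put $T_j=t_{i_j}$ and $T_j'=t'_{i_j}$. All positions used below are at most $T_\ell$.

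Except with probability $O(Be^{-cW})$, we have $i_{j+1}\ge i_j+R$ for all $j$ and $i_{B+1}\le\ell$. Since $\mathbb ED_\ell^2=\sum_{i\le\ell}\mathbb E(\xi_i-\xi_i')^2$, it follows that

$$\mathbb ED_\ell^2\ge\sum_{j:\,b_j\ne b_j'}\mathbb E\big\|\Phi_{\mathbf s,T_j}-\Phi_{\mathbf s',T_j'}\big\|^2-o(1).\tag{8}$$

Use tildes for the quantities obtained from an independent strand, and put

$$\pi_j=\Pr\big(|T_j-\tilde T_j|\le2(m+1)R\big).$$

For any event $E$, expanding the square and using condition 2 gives

$$\big\|\mathbb E[\mathbf 1_E\Phi_{\mathbf s,T_j}]\big\|^2\le C\varepsilon R+m^2R\pi_j.$$

The position $T_j'$ takes at most $m+1$ values. Splitting by its value and using Cauchy–Schwarz, we obtain

$$\mathbb E\langle\Phi_{\mathbf s,T_j},\Phi_{\mathbf s',T_j'}\rangle\le CR\big(\sqrt\varepsilon+\sqrt{\pi_j}\big).\tag{9}$$

It remains to show that $\pi_j$ is small on average. Suppose $b_j\ne b_j'$. By conditions 3 and 4, there is an offset $1\le d\le jW-T_j'$ with $\psi'_{T_j'+d}\ne\psi_{T_j+d}$. With conditional probability at least $q^{-m-2}$, the path in $\mathbf s'$ visits $T_j'+d-1$ and reads a letter of $\psi'_{T_j'+d}\setminus\psi_{T_j+d}$. The two waits then differ at this step or at an earlier step after $i_j$. Hence $D_{i_{j+1}}-D_{i_j}$ has conditional variance at least $q^{-m-2}$.

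Consider the martingale $X_j=D_{i_j}-\tilde D_{\tilde i_j}$. It starts at zero, has increments of size $O(W)$, and satisfies $\mathbb EX_{B+1}^2=O(\ell)$. On the event defining $\pi_j$, both $|X_j|$ and $|X_{j+1}|$ are at most $C_0W$ for a constant $C_0$.

The convex function $\omega(y)=\sqrt{y^2+C_0^2W^2}$ has second derivative at least $c/W$ on $[-C_0W,C_0W]$. Taylor's formula therefore gives

$$\frac cW\sum_{j:\,b_j\ne b_j'}\pi_j\le\mathbb E\,\omega(X_{B+1})-\omega(0)\le\mathbb E|X_{B+1}|=O(\sqrt\ell).$$

Since $W^2=o(\sqrt\ell)$, these $\pi_j$ sum to $o(B)$, and so do their square roots. Substituting condition 1 and (9) into (8) proves the lemma. ∎

### D. Choosing a Sequence for Short Strands

Fix a state $o$ and offsets $u_1,\ldots,u_k\in\{0,\ldots,m\}$. For independent uniform $\mathbf x_j\in\Sigma_q^\ell$, define

$$Z=\max_{\mathbf s}\frac1{\sqrt k}\sum_{j=1}^kY_j(\mathbf s),\qquad Y_j(\mathbf s)=\mu\ell-\tau(\mathbf s,u_j,\mathbf x_j).$$

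The maximum is over the $e^{O(\ell)}$ walks of length $(m+1)(\ell+1)$ from $o$.

**Lemma 7.** Let $w\nmid q$ and $a,\delta>0$. Let $k,\ell\to\infty$ with $\ell=O(\ln k)$. Then, uniformly in the state and the offsets, eventually

$$\Pr\big(Z\ge(a-\delta)\ell\big)\ge e^{-(\Lambda(a)+\delta)\ell}.$$

If $a<\kappa$, this probability tends to one.

*Proof:* *Passing to Gaussians.* Let $G_j$ be independent centered Gaussian vectors with the covariances of the $Y_j$, and put $G=k^{-1/2}\sum_jG_j$. For a threshold $y_0$, consider

$$\Omega(\mathbf y)=\frac{\Xi}{1+\Xi},\qquad \Xi=\sum_{\mathbf s}e^{\ell^2(y_{\mathbf s}-y_0)}.$$

Its third derivative in a direction $\mathbf d$ is at most $C\ell^6\|\mathbf d\|_\infty^3\Omega$ in absolute value. Adding $\mathbf d$ changes $\Omega$ by a factor of at most $e^{\ell^2\|\mathbf d\|_\infty}$. Also, $\|Y_j\|_\infty\le m\ell$, while $\|G_j\|_\infty$ has mean $O(\ell)$ and Gaussian concentration at scale $\sqrt\ell$.

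Replace $Y_j$ by $G_j$ one at a time. In Taylor's formula around the sum of the other terms, the first two moments agree. So each replacement changes $\mathbb E\Omega$ by a factor $1+O(\ell^9k^{-3/2})$, and the total factor is $1+o(1)$. Consequently,

$$\Pr(Z\ge y_0-1)\ge(1-o(1))\Pr(\max G\ge y_0+1)-e^{C\ell-\ell^2}.\tag{10}$$

*Comparing with independent blocks.* Choose $\nu$ with $\lambda(a,\nu)<\Lambda(a)+\delta/2$. If $a<\kappa$, choose it with $a_1>a$. We may assume $h,v>0$, since otherwise $\lambda(a,\nu)=a^2/(2\sigma^2)\ge\lambda(a,\nu_*)$.

Restrict $G$ to the sequences of Lemma 6. Every coordinate has variance $\sigma^2\ell$. With $\eta=C\sqrt\varepsilon$, the covariances are at most $(\sigma^2+\eta)\ell-vR\,d_H(\mathbf b,\mathbf b')$.

Add independent $N(0,\eta\ell)$ noise to each coordinate. By Slepian's inequality, the resulting maximum stochastically dominates the maximum over $\mathcal G$ of

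$$G^*(\mathbf b)=\sqrt{(\sigma^2+\eta)\ell-vRB}\;\mathsf g_0+\sqrt{vR}\sum_{j=1}^B\mathsf g_{j,b_j},$$

where the $\mathsf g$'s are independent standard Gaussians.

The unrestricted maximizer of $G^*$ is uniform and independent of the maximum value. So restricting to $\mathcal G$ loses only a factor $1-o(1)$ in probability. The added noise exceeds $\eta^{1/4}\ell$ somewhere with probability at most $e^{C\ell-\ell/(2\sqrt\eta)}$. For small $\varepsilon$, this is negligible compared with the lower bounds below.

*Estimating $\max G^*$.* In the three cases of (5), respectively, let

$$(a',a'')=(0,a_1),\qquad(a-a_1,a_1),\qquad\big(a-av/\sigma^2,\ av/\sigma^2\big).$$

In each case $a'+a''\ge a$ and $a''\ge a_1$. With $0/0=0$, we also have

$$\lambda(a,\nu)=\frac{(a')^2}{2(\sigma^2-v)}+\frac{(a'')^2}{2v}-\mu h.$$

The first term of $G^*$ is at least $a'\ell$ with probability at least $\exp\big(-\frac{(a')^2\ell}{2(\sigma^2-v)}-o(\ell)\big)$. Independently for each $j$,

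$$\Pr\Big(\sqrt{vR}\max_b\mathsf g_{j,b}\ge a''R\Big)\ge\tfrac12\min\Big\{1,\,A\Pr\big(\mathsf g_0\ge a''\sqrt{R/v}\big)\Big\}\ge e^{-R\left((a'')^2/(2v)-\mu h+C\varepsilon\right)}.$$

Hence $\Pr(\max G^*\ge(1-3\varepsilon)a\ell)\ge e^{-(\lambda(a,\nu)+C\varepsilon)\ell}$. For small $\varepsilon$, (10) gives the first claim.

Finally, $\max G^*$ has variance $O(\ell)$ and mean

$$(1-o(1))B\sqrt{2vR\ln A}\ge(a_1-C\varepsilon)\ell.$$

If $a_1>a$, Chebyshev's inequality and (10) give the second claim. ∎

### E. Synthesis of Long Strands

Fix $a>0$ and a small $\delta>0$. Let $\ell=\lceil C_\delta\ln k\rceil$, where $C_\delta$ is large. We process $k$ infinite strands in *stages*. At the start of a stage, the synthesis sequence is fixed up to its current state, and each path is between $0$ and $m$ positions beyond the current position.

1. Read the next $\ell$ letters of every strand.
2. Find the walk attaining $Z$, breaking ties by a fixed order. Append this walk up to the position at which the last strand finishes its $\ell$ letters.
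3. Let every strand read further letters until its path reaches or passes that position.

A *round* starts at a fixed state with zero offsets and consists of $k$ stages. It ends with the $m$ symbols of its final state, so every letter read has been synthesized. We concatenate rounds.

*Proof that $\limsup\Lambda_k(a)\le\Lambda(a)$:* Draw the letters of step 3 uniformly. Draw those of step 1 from the *tilted law*, whose density with respect to the uniform law is proportional to

$$\exp\big(-\ell\max\{0,(a-\delta)\ell-Z\}\big).$$

By Lemma 7, the normalizing factor is at most $e^{(\Lambda(a)+\delta)\ell}$. This bounds the density. It also shows that $(a-\delta)\ell-Z$ exceeds $y>0$ with probability at most $e^{(\Lambda(a)+\delta-y)\ell}$, so

$$\mathbb EZ\ge(a-2\delta)\ell.\tag{11}$$

*The length of a stage.* Changing one strand changes $Z$ by at most $m\ell/\sqrt k$. So, for large $k$, the law of $\mathbf x_j$ given the other strands has density at most $2$.

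Let $\mathbf s^*$ be the chosen walk, and let $\mathbf s^{(j)}$ be optimal for the strands other than $\mathbf x_j$. Comparing their two optimality conditions gives

$$\tau(\mathbf s^*,u_j,\mathbf x_j)\le\tau(\mathbf s^{(j)},u_j,\mathbf x_j).$$

By Hoeffding's inequality, the right side exceeds $\mu\ell+y$ with probability at most $2e^{-2y^2/(m^2\ell)}$. A union bound over $j$ shows that a stage has mean length at most

$$m+\mu\ell+O(\sqrt{\ell\ln k})\le(1+\delta)\mu\ell.$$

*The speed of a round.* Let $\Theta$ be the total length of its stages, and let $N_j\ge k\ell$ be the number of letters read from strand $j$. By symmetry, all $N_j$ have the same mean $\bar N$.

Each letter of step 3 has conditional mean wait $\mu$. The letters of step 1 have total wait $k\mu\ell-\sqrt kZ$. All paths end at or beyond $\Theta$. Summing the waits and using (11), we obtain

$$\mu\bar N\ge\mathbb E\Theta+\frac{k\ell(a-2\delta)}{\sqrt k}\ge\mathbb E\Theta\left(1+\frac{a-2\delta}{(1+\delta)\mu\sqrt k}\right).$$

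Since $\Theta\ge k\ell$, for large $k$ this gives

$$\frac{\mathbb E\Theta+m}{\bar N}<\mu-\frac{a-C\delta}{\sqrt k},\tag{12}$$

where we may take $C=a+3$.

*Changing the measure.* The rounds are independent, identically distributed, and of bounded length. Run $\lceil n/\bar N+n^{2/3}\rceil$ of them. With tilted probability tending to one, they synthesize at least $n$ letters of every strand within $(\mu-(a-C\delta)/\sqrt k)n$ cycles.

These rounds contain at most $(1+o(1))n/\ell$ stages. So the letters read have density at most $e^{(\Lambda(a)+\delta)n+o(n)}$ with respect to the uniform law. Therefore

$$\Lambda_k(a-C\delta)\le\Lambda(a)+\delta$$

for all large $k$. Since $\Lambda_k$ is nondecreasing and $\Lambda$ is continuous, this completes the proof of Theorem 3. ∎

*Proof of Theorem 4:* Let $a>\kappa$. By Theorem 3 and Lemma 3, $\Lambda_k(a)>0$ for large $k$. Hence $\gamma_k\ge\mu-a/\sqrt k$. If $w\mid q$, the periodic sequence gives $\gamma_k\le\mu$, and we are done.

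Let $w\nmid q$ and $a<\kappa$, and run the same procedure on uniform letters. By Lemma 7, $Z\ge(a-\delta)\ell$ with probability $1-o(1)$. Also, $Z$ is at least the value of any fixed walk, which is centered with variance $\sigma^2\ell$. Thus (11) holds without tilting, and so does (12).

The law of large numbers now gives a supersequence of length at most $(\mu-(a-C\delta)/\sqrt k)n$ with probability tending to one. Since always $|\mathrm{SCCS}|\le(m+1)n$, the same coefficient bounds $\gamma_k$. Take $a$ close to $\kappa$ and $\delta$ small.

To run the procedure on finite strands, pad them with random letters. There are $O(n)$ stages, and each examines $e^{O(\ell)}=k^{O(1)}$ walks. ∎

## VI. Conclusion and Future Work

For many long strands, choosing the complex synthesis sequence from the data is worth $\log_2\binom w{q\bmod w}$ bits per cycle to the pool. When $w\nmid q$, the same freedom shortens the synthesis of uniformly random data by a fraction of order $k^{-1/2}$. For DNA, $w=3$ is the only width below four with these gains.

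Several questions remain. We do not identify the measure that optimizes $\kappa$, so for $(q,w)=(4,3)$ the redundancy is known only in variational form on part of the interval $(0.712,0.723)$. The true exponent of the error in Theorem 2 is also undetermined. Finally, our results let the strand length grow first, and pools whose size grows with the strand length require a separate analysis.
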